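# A Short Proof for PAC Reinforcement Learning with an Imperfect Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is wrong in only a few places should save an agent most of its real experience. Jiang (2018) made this precise: if $k$ state-action pairs are wrong, then $\tilde O(k(k+\log\frac1\delta)H^4/\epsilon^3)$ real trajectories suffice to match, up to $\epsilon$, the lowest optimal value among the partial repairs of the simulator. We give a short proof of this guarantee. The idea is to cap each backup in the simulator by an average of recently observed values. Optimism can then be checked against a single fixed function, and the errors at each wrong pair telescope. The argument also improves the bound to $\tilde O(kH^2\log\frac1\delta/\epsilon^3)$. With the same two elementary lemmas, we then prove the theorem exactly as Jiang states it, for the original algorithm.

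## 1 Introduction

Reinforcement learning (RL) agents are often trained in a simulator and corrected with a small amount of real data. The main theorem of Jiang (2018, Theorem 1) shows that the amount needed can be governed by the number of mistakes in the simulator, however large the state and action spaces are.

The original proof, the only one we know of, has to handle a value function that depends on the samples used to back it up. It takes a union bound over the optimal value functions of $2^k$ partially repaired models. A perturbation lemma shows that one of them is close to the learner's value function, and a simulation lemma with an approximate test function transfers the estimates. These steps cause the quadratic dependence on $k$ and two of the four powers of the horizon $H$.

We show that all three steps disappear if the learner stores the *value* of each next state at the time it is observed, and uses these values only to lower the simulator's backups (Sec.5). What remains is one monotone induction and a telescoping argument. The assumptions, benchmark and stopping test are unchanged, and the sample complexity is smaller.

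Jiang's theorem also names a particular algorithm, so we prove it for that algorithm as well (Sec.6). That proof keeps Jiang's union bound and comparison model, and takes only a few paragraphs. Both proofs are self-contained apart from the Hoeffding–Azuma inequality.

## 2 Preliminaries

The real environment is a finite episodic MDP $M=(\mathcal S,\mathcal A,P,R,H,\mu)$. Its states are partitioned into levels $\mathcal S_1,\dots,\mathcal S_H$. A trajectory starts at $s_1\sim\mu$ in $\mathcal S_1$, advances one level per step, and ends at a terminal state $s_{H+1}$, where all functions of the state are set to $0$. Rewards are non-negative, and they sum to at most $1$ along any sequence with one state-action pair per level. Value functions therefore lie in $[0,1]$ under any dynamics.

We write $x=(s,a)$ and $x_h=(s_h,a_h)$, and set $Pf(x)=\mathbb E_{s'\sim P(x)}f(s')$ and $\mu f=\mathbb E_{s\sim\mu}f(s)$. The expected return of a policy $\pi:\mathcal S\to\mathcal A$ in $M$ is $v^\pi$. The optimal value function of an MDP $M'$ is $V^\star_{M'}$.

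For any function $V$, telescoping along a real trajectory of $\pi$ gives

$$\mu V-v^\pi=\mathbb E_\pi\sum_{h=1}^H\big(V(s_h)-R(x_h)-V(s_{h+1})\big).\tag{1}$$

**Fact 1** (Hoeffding 1963; Azuma 1967). *Let $Y_1,\dots,Y_N$ be adapted to a filtration $(\mathcal F_i)$ and take values in an interval of length $b$. For $\alpha>0$, each of the two sums $\pm\sum_i(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}])$ exceeds $N\alpha$ with probability at most $e^{-2N\alpha^2/b^2}$.*

## 3 Problem formulation

The learner knows a model $\widehat M$ that agrees with $M$ except for its dynamics $\widehat P$. Computation in the model is free, and only real trajectories are counted.

**Incorrect pairs and the benchmark.** For a tolerance $\xi\ge0$, the set of incorrect pairs is

$$B=\{x:\|P(x)-\widehat P(x)\|_{TV}>\xi\}.$$

Jiang denotes it by $\mathcal X_{\xi\text{-inc}}$. Outside $B$ we have $|Pf-\widehat Pf|\le\xi$ for every $f$ with values in $[0,1]$.

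For $X\subseteq B$, let $\widehat M_X$ be the model whose transitions on $X$ are replaced by the true ones. The learner competes with

$$v^\circ=\min_{X\subseteq B}\mu V^\star_{\widehat M_X}.$$

It does not know $B$, but it is given an integer $k\ge\max\{1,|B|\}$. Jiang's parameters likewise depend on $|B|$.

**Protocol.** Both of our learners run the loop below. We split the visits that *exploration* trajectories make to each pair into consecutive *blocks* of $n$ visits. A trajectory visits any pair at most once.

```
for rounds t = 0, 1, ...
  Plan:    compute V_t and π_t by the revision rule.
  Test:    run π_t for m trajectories;
           return π_t if their mean return is at least μV_t − 7ε/10.
  Explore: run π_t, one trajectory at a time, until a trajectory
           completes a block that the revision rule uses.
```

The rule REPAIR uses only the first block of each pair. Let $P_t(x)$ be the empirical next-state distribution of that block if it is complete, and $\widehat P(x)$ otherwise. Then $V_t$ and $\pi_t$ are the optimal value function and an optimal policy under $P_t$. With this rule the loop is exactly Jiang's Algorithm 1, with $n_{\rm est}=n$ and $n_{\rm eval}=m$.

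**Goal.** Given $\epsilon,\delta\in(0,1)$, set

$$\lambda=\frac{20kH}{\epsilon\delta},\qquad \iota=4\log\lambda,\qquad m=\Big\lceil\frac{400\,\iota}{\epsilon^2}\Big\rceil .$$

The following is Jiang's theorem with its logarithmic factors written out.

**Theorem 1** (Jiang 2018). *Let $\xi=\epsilon/(10H^2)$ and $n=\lceil(k+\iota)/\xi^2\rceil$. With probability at least $1-\delta$, the loop with* REPAIR *returns a policy of value at least $v^\circ-\epsilon$ after $O(k(k+\iota)H^4/\epsilon^3)$ trajectories.*

## 4 A sufficient condition for stopping

This section contains all the probability that we need. It applies to any block length with

$$100H^2\iota/\epsilon^2\le n\le\lambda^5.$$

Both block lengths in this paper lie in this range, because $k+\iota\le\lambda$ and $H/\epsilon\le\lambda/20$.

Put $N=\lceil8kn/\epsilon\rceil$. Then $6NH/\delta\le3\lambda n\le\lambda^8=e^{2\iota}$, that is,

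$$2NHe^{-2\iota}\le\delta/3.\tag{2}$$

For the analysis, we cut the run off right after its $N$-th exploration trajectory. Lemma 2 will show that the cutoff is unlikely to be reached.

**Lemma 1.** *Fix $f:\mathcal S\to[0,1]$ and $\alpha>0$. With probability at least $1-2NHe^{-2n\alpha^2}$, for every pair $x$ and every completed block of $x$, the average of $f$ over the block's next states is within $\alpha$ of $Pf(x)$.*

*Proof.* Draw the $n$ next states of every potential block independently in advance. By Fact 1, each block is inaccurate with probability at most $2e^{-2n\alpha^2}$. Whether the run ever starts a given block does not depend on that block's contents. So the probability that it starts an inaccurate block is at most $2e^{-2n\alpha^2}$ times the expected number of blocks started. That number is at most $NH$. □

The next lemma is a form of the explore-or-exploit argument (Kearns and Singh 2002). Give the $i$-th exploration trajectory a *charge* $Y_i\in[-H,H]$, determined by the history up to its end. Let $\bar Y_i$ be the expectation of $Y_i$ given the history before that trajectory. Charges appear only in the analysis.

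**Lemma 2.** *Suppose that, with probability at least $1-\delta/3$, the following all hold:*

- *(a) $\mu V_t\ge v^\circ-\epsilon/4$ in every round $t$;*
- *(b) $\mu V_t-v^{\pi_t}\le\bar Y_i+2\epsilon/5$ whenever exploration trajectory $i$ belongs to round $t$;*
- *(c) the charges sum to at most $kn$.*

*Then, with probability at least $1-\delta$, the loop returns a policy of value at least $v^\circ-\epsilon$ after $O(kn/\epsilon)$ trajectories.*

*Proof.* There are at most $N$ rounds. By Fact 1 and (2), every test estimates $v^{\pi_t}$ to within $\epsilon/20$, except with total probability $2Ne^{-2\iota}\le\delta/3$. Set $Y_i=0$ once the loop has returned. Fact 1 also gives $\sum_{i\le N}(\bar Y_i-Y_i)\le N\epsilon/8$, except with probability $e^{-N\epsilon^2/(128H^2)}\le e^{-2\iota}\le\delta/3$. Assume these two events and (a)–(c).

Exploration takes place only after a failed test. By (b), every exploration trajectory therefore has

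$$\bar Y_i>\tfrac{7\epsilon}{10}-\tfrac{\epsilon}{20}-\tfrac{2\epsilon}{5}=\tfrac\epsilon4 .$$

If there were $N$ of them, (c) would give $N\epsilon/4<kn+N\epsilon/8\le N\epsilon/4$. So a test is passed before the cutoff. By (a), the returned policy has value at least $\mu V_t-\frac{7\epsilon}{10}-\frac\epsilon{20}\ge v^\circ-\epsilon$.

Every round but the last completes a block, so there are at most $1+NH/n$ tests. Since $m\le5n/H^2$, they use $O(N)$ trajectories in total. □

## 5 Cap the model

The benchmark is a minimum over repairs, so it already allows for pairs where the model is too pessimistic. The learner only has to correct backups that are too high, and it can do so without identifying the incorrect pairs.

The rule CAP uses every block, and keeps a number $c(x)$ for each pair, initially $1$. It plans by the backward recursion

$$V_t(s)=\max_a\Big[R(s,a)+\min\big\{\widehat PV_t(s,a),\;c(s,a)\big\}\Big],\tag{3}$$

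and $\pi_t$ takes a maximizing action. When an exploration trajectory of round $t$ moves from $x$ to $s'$, the rule records the number $V_t(s')$ at $x$. When a block of $x$ is completed, $c(x)$ becomes the average of that block's $n$ records, from the next round on.

By induction over rounds, all caps lie in $[0,1]$ and $0\le V_t\le V^\star_{\widehat M}\le1$.

**Theorem 2.** *Let $\xi\le\epsilon/(5H)$ and $n=\lceil400H^2\iota/\epsilon^2\rceil$. With probability at least $1-\delta$, the loop with* CAP *returns a policy of value at least $v^\circ-\epsilon$ after $O(kH^2\iota/\epsilon^3)$ trajectories.*

Taking $\xi=\epsilon/(10H^2)$ gives the guarantee of Theorem 1, with the same $B$ and $v^\circ$ and a smaller sample bound.

*Proof.* We check the three conditions of Lemma 2.

**(a)** Define $W$ backward by $W(s)=\max_a[R(s,a)+w(s,a)]$, where

$$w=\min\{\widehat PW,PW\}\ \text{ on }B,\qquad w=\widehat PW\ \text{ outside }B.$$

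This is the Bellman equation of $\widehat M_X$ for $X=\{x\in B:PW(x)<\widehat PW(x)\}$. Hence $W$ takes values in $[0,1]$ and $\mu W\ge v^\circ$. At every pair, $w\le\widehat PW$ and $w\le PW+\xi$.

Apply Lemma 1 to the single function $W$, with $\alpha=\epsilon/(20H)$. By (2), it fails with probability at most $\delta/3$.

Suppose that, for some $d\ge0$, we have $V_t\ge W-d$ on level $h+1$ in all rounds. Let $x$ be a pair on level $h$. Then $\widehat PV_t(x)\ge w(x)-d$. The cap $c(x)$ is either $1$ or a block average of records, each of which is at least $W(s')-d$ for its next state $s'$. In both cases,

$$c(x)\ge PW(x)-\alpha-d\ge w(x)-\xi-\alpha-d .$$

By (3), $V_t\ge W-d-(\xi+\alpha)$ on level $h$ in all rounds. Starting from $d=0$ at the terminal state, we obtain $\mu V_t\ge\mu W-H(\xi+\alpha)\ge v^\circ-\epsilon/4$.

**(b)** Using the caps of round $t$, charge a trajectory of that round

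$$Y_i=\sum_{h:\,x_h\in B}\big(c(x_h)-V_t(s_{h+1})\big).$$

Apply (1) to $V_t$ and $\pi_t$, noting that $V_t(s_h)-R(x_h)$ is the minimum in (3). If $x_h\in B$, bound the minimum by $c(x_h)$. These steps sum to the charge. If $x_h\notin B$, bound it by $\widehat PV_t(x_h)\le PV_t(x_h)+\xi$. Such a step contributes at most $\xi$ in expectation. Thus $\mu V_t-v^{\pi_t}\le\bar Y_i+H\xi\le\bar Y_i+\epsilon/5$.

**(c)** Fix $x\in B$. Let $c_1,\dots,c_J$ be the averages of its completed blocks, and let $c_0=1$. Throughout block $j$ the cap is $c_{j-1}$, so that block is charged exactly $n(c_{j-1}-c_j)$. An unfinished last block is charged at most $nc_J$. The total for $x$ telescopes to at most $nc_0=n$, and $|B|\le k$. □

The functions $V_t$ depend on the data, but the proof never requires a block to estimate $PV_t$. Part (a) uses only that the records nearly dominate the values of one fixed function. Part (c) holds for any records in $[0,1]$. This is why no function class or perturbation bound appears.

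## 6 What if we keep the original algorithm?

REPAIR applies old samples to new value functions, so we need the samples to be accurate for more than one function. Here we follow Jiang in comparing $V_t$ with the value function of a partially repaired model. Identity (1) replaces the simulation lemma, and Lemma 2 does the counting.

*Proof of Theorem 1.* Apply Lemma 1 with $\alpha=\xi$ to each function $V^\star_{\widehat M_X}$ with $X\subseteq B$. By (2), the total failure probability is at most $2^k\cdot2NHe^{-2k-2\iota}\le\delta/3$.

In round $t$, let $Z$ be the set of pairs in $B$ whose first block is incomplete when the round begins. Charge each exploration trajectory its number of visits to $Z$. Every charged visit belongs to the first block of a pair in $B$, which gives (c).

Let $P'$ and $f$ be the dynamics and the optimal value function of $\widehat M_{B\setminus Z}$. On $Z$ we have $P_t=P'=\widehat P$. Outside $Z$, each row of $P_t$ or $P'$ is a true row, the empirical row of a completed block, or a row of $\widehat P$ outside $B$. So outside $Z$, both $P_tf$ and $P'f$ are within $\xi$ of $Pf$. It follows that $|P_tf-P'f|\le2\xi$ everywhere.

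Subtracting the two Bellman equations gives

$$|V_t(s)-f(s)|\le2\xi+\max_a|P_t(V_t-f)(s,a)|.$$

Since $V_t=f$ on level $H$, we get $\|V_t-f\|_\infty\le2(H-1)\xi\le\epsilon/5$. Together with $\mu f\ge v^\circ$, this gives (a).

Finally, $(P_t-P)V_t$ is at most $1$ on $Z$, and at most $\xi+2\|V_t-f\|_\infty\le4H\xi$ elsewhere. By (1),

$$\mu V_t-v^{\pi_t}=\mathbb E_{\pi_t}\sum_{h=1}^H(P_t-P)V_t(x_h)\le\bar Y_i+4H^2\xi=\bar Y_i+\tfrac{2\epsilon}5 .$$

This is (b), and Lemma 2 completes the proof. □

## 7 Conclusions and discussions

The guarantee for learning with an imperfect model follows from two observations:

1. A single backward recursion handles the minimum over all partial repairs, so optimism needs concentration for only one function.
2. If each cap is the average of the previous block's records, an incorrect pair is charged at most $n$ over the whole run.

We end with related work and limitations.

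- The problem, benchmark and outer loop are due to Jiang (2018), and Sec.6 is a condensed form of Jiang's argument. That paper asks whether the dependence on $k$ can be reduced, and Theorem 2 makes it linear.
- The closest algorithm is CMAX++ (Vemula, Bagnell, and Likhachev 2020), which plans with model-free values on transitions observed to be wrong. It treats deterministic systems, where one observation reveals an error, and proves task completion and asymptotic optimality. In our stochastic setting, the minimum in (3) takes the place of error detection.
- Updating from a block of recorded targets, and proving optimism against one fixed function, come from Delayed Q-learning (Strehl et al. 2006); see also Jin et al. (2018). Charging each block to its predecessor appears in stage-based Q-learning (Zhang, Zhou, and Ji 2020). Tian et al. (2021) and Liu et al. (2026) use related updates to compete with the minimax value of a Markov game. The bounds in these works grow with the number of states.
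- The recursion for $W$ is robust dynamic programming over a rectangular uncertainty set (Iyengar 2005; Nilim and El Ghaoui 2005). Drawing samples in advance, as in Lemma 1, is a standard device in bandit analysis. Our contribution is to combine these ideas through (3), so that only pairs in $B$ are charged.
- Jiang's second algorithm only terminates simulated episodes, and competes with a weaker benchmark. A binding cap amounts to termination with a payoff, which requires slightly more access to the simulator. We do not reprove that result or the extension to relaxed notions of correctness. Nor do we claim that the rate $1/\epsilon^3$ is optimal.

## References

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19(3):357–367.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

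Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30(2):257–280.

Jiang, N. 2018. PAC reinforcement learning with an imperfect model. In *AAAI Conference on Artificial Intelligence*.

Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. I. 2018. Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49(2-3):209–232.

Liu, J.; Luo, H.; Zhang, Z.; and Ratliff, L. J. 2026. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.

Nilim, A., and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53(5):780–798.

Strehl, A. L.; Li, L.; Wiewiora, E.; Langford, J.; and Littman, M. L. 2006. PAC model-free reinforcement learning. In *International Conference on Machine Learning*, 881–888.

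Tian, Y.; Wang, Y.; Yu, T.; and Sra, S. 2021. Online learning in unknown Markov games. In *International Conference on Machine Learning*. arXiv:2010.15020.

Vemula, A.; Bagnell, J. A.; and Likhachev, M. 2020. CMAX++: Leveraging experience in planning and execution using inaccurate models. arXiv:2009.09942.

Zhang, Z.; Zhou, Y.; and Ji, X. 2020. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *Advances in Neural Information Processing Systems*.
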